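# Firm Nonexpansivity of the Forward-Backward Operator in Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence proof of Ezeora and Izuchukwu [Filomat 32 (2018), 2921–2932] treats the forward-backward operator $J_\lambda^M(I-\lambda f)$ as firmly nonexpansive. We ask when this is true. Let $f(x)=Bx-b$ in a Hilbert space, with $B$ positive self-adjoint and $\lambda\|B\|<1$. If the operator is merely monotone, we prove that every value of $M$ splits as a product along the spectral projections of $B$. For subdifferentials of indicator, polyhedral and sublinear functions, this gives a necessary and sufficient condition. For nonlinear $\alpha$-inverse strongly monotone $f$, $\lambda<\alpha$ and $M=N_C$, we show that monotonicity and firm nonexpansivity coincide. When $C\subset\mathbb R^d$ has interior points and contains no line, we find all $f$ for which they hold for every right-hand side. We also compute the exact averagedness constant for affine $f$ as above and bounded smooth $C$. The results are applied to convex minimization.

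*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47H05, 52A07, 90C25.

*Keywords.* Forward-backward operator; firmly nonexpansive mapping; maximal monotone mapping; spectral projection; convex minimization problem.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Its metric projection, normal cone and indicator function are $P_C$, $N_C$ and $\iota_C$. A mapping $V:H\to H$, with fixed point set $F(V)$, is called

(i) *monotone* if $\langle Vx-Vy,x-y\rangle\ge0$ for all $x,y$;

(ii) *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if $\langle Vx-Vy,x-y\rangle\ge\alpha\|Vx-Vy\|^2$ for all $x,y$, and *firmly nonexpansive* if this holds with $\alpha=1$;

(iii) *$k$-averaged*, where $0<k<1$, if $\|Vx-Vy-(1-k)(x-y)\|\le k\|x-y\|$ for all $x,y$.

With $c=(1-k)/k$, condition (iii) reads
$$\|Vx-Vy\|^2+c\|(I-V)x-(I-V)y\|^2\le\|x-y\|^2. \tag{1}$$
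Firm nonexpansivity is the case $k=\frac12$. For a maximal monotone $M:H\to2^H$ with graph $G(M)$, we write $J_\lambda^M=(I+\lambda M)^{-1}$. If $M=\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous, this resolvent is called a *proximity operator*.

Censor and Elfving [6] introduced the split feasibility problem, for which Byrne [5] proposed the CQ algorithm. Moudafi [10] extended the problem to monotone inclusions. Ezeora and Izuchukwu [8] then considered the problem of finding $x$ with $0\in f(x)+M(x)$ and $Ax\in F(S)$, where $A$ is linear and $S$ is a strict pseudocontraction. The last step of their algorithm applies the *forward-backward operator*
$$V=J_\lambda^M(I-\lambda f),\qquad f\ \ \alpha\text{-ism},\quad 0<\lambda<2\alpha .$$
In [8, Proposition 3.1] they infer from averagedness that $V$ is firmly nonexpansive, and conclude that
$$\|Vx-y\|^2+c\|x-Vx\|^2\le\|x-y\|^2\qquad\forall x\in H,\ y\in F(V), \tag{2}$$
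with $c=1$.

This can fail. In $\mathbb R^2$, take $M=N_C$ with $C=\mathbb R(1,1)$, $f(x)=(x_1,0)$ and $\lambda=\frac12$. For $x=(8,-6)$ and $y=0$ we get $Vx=(-1,-1)$, and (2) becomes $108\le100$. The step of [8] that uses (2) needs only some $c>0$, which averagedness provides. The following question remains.

**Question.** For which $M$ and $f$ is $J_\lambda^M(I-\lambda f)$ firmly nonexpansive?

Ogura and Yamada [12] showed that compositions of averaged mappings are averaged with a constant which, for $V$, equals $2\alpha/(4\alpha-\lambda)$. Huang, Ryu and Yin [9] proved that their constant is sharp over the whole class of mappings. For individual operators, Bauschke, Bendit and Moursi [1] found the exact constant of a product of two linear projections. In a related direction, Zarantonello [16] showed that commuting projections onto cones compose to a projection. Yu [15] and Combettes [7] gave sufficient conditions for a composition of proximity operators to be a proximity operator. We know of no earlier necessary and sufficient condition for general convex sets.

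Motivated by these works, we show that for the usual nonsmooth $M$ the operator $V$ is firmly nonexpansive only when the problem decouples. For $f(x)=Bx-b$ with $I-\lambda B$ invertible, Theorem 3.3 gives a necessary condition valid for every maximal monotone $M$. Theorem 3.4 turns it into a characterization for indicator, polyhedral and sublinear functions. Theorems 3.6–3.8 treat nonlinear $f$ with $M=N_C$, and extend the linear criterion for two projections to arbitrary closed convex sets. Theorem 3.9 refines the Ogura–Yamada constant for strongly monotone $f$ of gradient type. It also shows that, for affine $f$ as above, every bounded smooth set attains the refined constant. Finally, we apply the results to convex minimization.

## 2. Preliminaries

We collect the facts used in Section 3. For an orthogonal projection $E$ we put $E'=I-E$. The spectral measure of a bounded self-adjoint operator $B$ is denoted by $E_B$, and the operators $E_B(\Delta)$, with $\Delta$ Borel, are its *spectral projections*.

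**Definition 2.1.** A set $K\subset H$ *splits along* $E$ if $EK+E'K\subset K$, that is, $K=EK\oplus E'K$. A proper convex lower semicontinuous function $\varphi$ *splits along* $E$ if $\varphi(x)=\varphi_1(Ex)+\varphi_2(E'x)$ for functions $\varphi_1,\varphi_2$ of the same kind on $EH$ and $E'H$. A set or function *splits along* $B$ if it splits along every spectral projection of $B$.

**Lemma 2.2** ([2, 4]). *(i) A continuous monotone mapping $H\to H$ is maximal monotone.*

*(ii) The sum of a maximal monotone mapping and a monotone Lipschitz mapping $H\to H$ is maximal monotone.*

*(iii) A monotone $M$ is maximal if and only if $I+\lambda M$ is onto, for one or for all $\lambda>0$.*

**Lemma 2.3** ([14]). *Every cyclically monotone mapping is contained in the subdifferential of a proper convex lower semicontinuous function. Such a subdifferential is maximal monotone and determines the function up to a constant.*

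The next lemma is the convergence of the Yosida approximation [4, Proposition 2.6], applied to $M-z$.

**Lemma 2.4.** *Let $M$ be maximal monotone, $Mx_0\ne\emptyset$ and $z\in H$. Put $x_t=J_t^M(x_0+tz)$ and $m_t=z-(x_t-x_0)/t$. Then $m_t\in Mx_t$, and $m_t\to P_{Mx_0}z$ strongly as $t\downarrow0$.*

**Lemma 2.5.** *A proper convex lower semicontinuous $\varphi$ splits along $E$ if and only if $E\partial\varphi$ and $E'\partial\varphi$ are monotone. In that case $E\partial\varphi$ is cyclically monotone, and*
$$(x,u),(y,v)\in G(\partial\varphi)\ \Longrightarrow\ (Ex+E'y,\;Eu+E'v)\in G(\partial\varphi). \tag{3}$$

*Proof.* If $\varphi$ splits, then $\partial\varphi=\partial\varphi_1\times\partial\varphi_2$, which gives all the stated properties. Conversely, let $E\partial\varphi$ and $E'\partial\varphi$ be monotone. For every $(z,w)\in G(\partial\varphi)$,
$$\langle Ex+E'y-z,\;Eu+E'v-w\rangle=\langle x-z,E(u-w)\rangle+\langle y-z,E'(v-w)\rangle\ge0 .$$
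Maximality gives (3). Thus $\partial\varphi$ is a product of two cyclically monotone mappings on $EH$ and $E'H$, and Lemma 2.3 shows that $\varphi$ splits. $\square$

## 3. Main Results

We begin with a criterion for a convex set to split. It is reminiscent of the description of multipliers of a Banach space by extreme functionals [3]. Here, however, the set may be unbounded and have neither interior points nor extreme points.

**Proposition 3.1.** *Let $K\subset H$ be nonempty, closed and convex, and let $S$ be bounded and self-adjoint. If $SN_K(p)\subset N_K(p)$ for all $p\in K$, then $K$ splits along $S$.*

*Proof.* Let $\mathcal P$ be the set of bounded operators $X$ with $XN_K(p)\subset N_K(p)$ for all $p\in K$. It is a norm closed convex cone, contains $I$ and $S$, and is closed under products.

We claim that $X^{-1}\in\mathcal P$ whenever $X\in\mathcal P$ is self-adjoint and $X\ge\varepsilon I$ for some $\varepsilon>0$. Let $n\in N_K(p)$, and let $y$ minimize $\langle X^{-1}(y-p-n),y-p-n\rangle$ over $K$. Then $n':=X^{-1}(p+n-y)\in N_K(y)$, so
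$$p+n=y+Xn'\in y+N_K(y).$$
Hence $y=P_K(p+n)=p$ and $X^{-1}n=n'\in N_K(p)$. This proves the claim.

Choose $s>0$ with $s\|S\|<1$ and put $Y=\frac12(I+sS)$. Then $Y\in\mathcal P$, and the spectrum of $Y$ lies in $(0,1)$. Therefore $(I-Y)^{-1}=\sum_{j\ge0}Y^j\in\mathcal P$, and the claim gives $I-Y\in\mathcal P$. Approximating by Bernstein polynomials, we obtain $g(Y)\in\mathcal P$ for every continuous $g\ge0$ on $[0,1]$.

Consequently, for $n\in N_K(p)$ and $p'\in K$, the signed measure $\Delta\mapsto\langle E_Y(\Delta)n,p-p'\rangle$ is nonnegative. Since $Y$ and $S$ have the same spectral projections, all of them belong to $\mathcal P$.

Let $E$ be one of them, and let $p_1,p_2\in K$. Put $w=Ep_1+E'p_2$, $p=P_Kw$ and $n=w-p$. Both $En$ and $E'n$ lie in $N_K(p)$, so
$$\|n\|^2=\langle En,p_1-p\rangle+\langle E'n,p_2-p\rangle\le0 .$$
Thus $w\in K$. $\square$

**Proposition 3.2.** *Let $M$ be maximal monotone and let $T:H\to H$ be a bijection with continuous inverse. Suppose that $J_\lambda^MT$ is monotone, and let $K=Mx_0\neq\emptyset$. Then*
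$$\langle T^{-1}(x_0+\lambda p)-T^{-1}(x_0+\lambda p'),\,n\rangle\ge0\qquad\forall p,p'\in K,\ n\in N_K(p). \tag{4}$$

*Proof.* Apply Lemma 2.4 with $z=p+n$. Then $m_t\to p$ and $(x_t-x_0)/t\to n$. The mapping $J_\lambda^MT$ sends $T^{-1}(x_t+\lambda m_t)$ to $x_t$ and $T^{-1}(x_0+\lambda p')$ to $x_0$. Hence
$$\langle T^{-1}(x_t+\lambda m_t)-T^{-1}(x_0+\lambda p'),\,x_t-x_0\rangle\ge0 .$$
Divide by $t$ and let $t\downarrow0$. $\square$

In the next two theorems, $B$ is bounded, self-adjoint and positive semidefinite, and $\lambda>0$ is such that $R=(I-\lambda B)^{-1}$ exists as a bounded operator. This is automatic when $\lambda\|B\|<1$. For $b\in H$ we put
$$V_bx=J_\lambda^M\big(x-\lambda(Bx-b)\big).$$

**Theorem 3.3.** *Let $M$ be any maximal monotone mapping.*

*(i) Monotonicity and $k$-averagedness of $V_b$ do not depend on $b$. For $c>0$, all the mappings $V_b$ satisfy (2) if and only if they are $\frac1{1+c}$-averaged.*

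*(ii) If $V_b$ is monotone, then every nonempty value $Mx$ splits along $B$.*

*Proof.* (i) We have $V_bx=z$ if and only if
$$x=R(z+\lambda u-\lambda b)=z+\lambda R(Bz+u-b)\quad\text{for some }u\in Mz. \tag{5}$$
So the pairs $(x-x',V_bx-V_bx')$ are exactly the pairs
$$\big(R(z-z'+\lambda(u-u')),\ z-z'\big),\qquad (z,u),(z',u')\in G(M), \tag{6}$$
and these do not involve $b$. Given such a pair, the choice $b=Bz'+u'$ makes $x'=z'$ a fixed point of $V_b$. Inequality (1) for this pair is then (2).

(ii) For $T=I-\lambda B+\lambda b$, inequality (4) reads $\langle p-p',Rn\rangle\ge0$. Thus $RN_K(p)\subset N_K(p)$ for all $p\in K=Mx$. Proposition 3.1 applies, and $R$ has the same spectral projections as $B$. $\square$

We say that $\varphi$ is of

- *type (P)* if $\varphi=\iota_C+\max_{1\le i\le r}(\langle a_i,\cdot\rangle+\beta_i)$, where $C$ is any nonempty closed convex set;
- *type (S)* if $\varphi$ is proper, lower semicontinuous and sublinear.

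Type (P) contains all indicator functions and all polyhedral functions.

**Theorem 3.4.** *Let $M=\partial\varphi$ with $\varphi$ of type (P) or (S). The following are equivalent.*

*(a) $V_b$ is monotone for some $b$.*

*(b) $V_b$ satisfies (2) with $c=1$ for every $b$.*

*(c) $V_b$ is firmly nonexpansive for every $b$.*

*(d) $V_b$ is a proximity operator for every $b$.*

*(e) $\varphi$ splits along $B$, and $E_B((1/\lambda,\infty))$ is constant on the domain of $\partial\varphi$.*

*The second condition in (e) is void when $\lambda\|B\|<1$.*

*Proof.* Clearly (d)⇒(c)⇒(a), and (b)⇔(c) by Theorem 3.3(i).

(a)⇒(e). Let $E$ be a spectral projection of $B$. By Theorem 3.3(ii), every nonempty $\partial\varphi(x)$ splits along $E$. We consider two cases.

**Case 1:** $\varphi$ is of type (S). Then $\varphi$ is the support function of $\partial\varphi(0)$, so it splits along $E$.

**Case 2:** $\varphi$ is of type (P). Let $(x,u),(y,v)\in G(\partial\varphi)$ with $h=y-x\ne0$. Divide the segment $[x,y]\subset C$ at distinct points $x=x_0,x_1,\dots,x_l=y$, in this order, so that on each $[x_{j-1},x_j]$ the function $\varphi$ equals one of the defining affine functions. The gradient $g_j$ of that function lies in $\partial\varphi(x_{j-1})\cap\partial\varphi(x_j)$.

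Put $g_0=u$. For $1\le j\le l$, we have $Eg_{j-1}+E'g_j\in\partial\varphi(x_{j-1})$, because this set splits. Comparing with $g_j\in\partial\varphi(x_j)$ by monotonicity gives
$$\langle Eg_{j-1},h\rangle\le\langle Eg_j,h\rangle .$$
Likewise, $Ev+E'g_l\in\partial\varphi(x_l)$ and $g_l\in\partial\varphi(x_{l-1})$ give $\langle Eg_l,h\rangle\le\langle Ev,h\rangle$. Hence $\langle E(v-u),y-x\rangle\ge0$. The same holds for $E'$, so $\varphi$ splits along $E$ by Lemma 2.5.

It remains to consider $E_-=E_B((1/\lambda,\infty))$. Let $(z,u),(z',u')\in G(\partial\varphi)$, and put $h=E_-(z-z')$ and $w=E_-(u-u')$. By (3), $(z-h,u-w)\in G(\partial\varphi)$. So (a) and (6) give
$$0\le\langle R(h+\lambda w),h\rangle=\int_{(1/\lambda,\infty)}\frac{d\omega(t)}{1-\lambda t},\qquad\omega(\Delta)=\langle E_B(\Delta)(h+\lambda w),h\rangle .$$
Since $E_B(\Delta)\partial\varphi$ is monotone, $\omega(\Delta)\ge\|E_B(\Delta)h\|^2$. The integrand is negative, so $h=0$.

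(e)⇒(d). By (5), $V_b=(I+\lambda M_b)^{-1}$, where $M_b=R(\partial\varphi+B-b)$. Take $(z_i,u_i)\in G(\partial\varphi)$ for $1\le i\le l$, with $z_{l+1}=z_1$, and define
$$\omega(\Delta)=\sum_i\langle z_{i+1}-z_i,\;E_B(\Delta)(u_i+Bz_i-b)\rangle .$$
Both $E_B(\Delta)\partial\varphi$ and $E_B(\Delta)B$ are cyclically monotone, so $\omega\le0$. By (e), $\omega$ vanishes on subsets of $(1/\lambda,\infty)$. Therefore
$$\sum_i\langle z_{i+1}-z_i,\,R(u_i+Bz_i-b)\rangle=\int_{[0,1/\lambda)}\frac{d\omega(t)}{1-\lambda t}\le0 .$$
Thus $M_b$ is cyclically monotone. It is maximal by Lemma 2.2(iii), and hence a subdifferential by Lemma 2.3. $\square$

**Remark 3.5.** Neither restriction in Theorem 3.4 can be dropped.

Let $M$ be a positive definite matrix that does not commute with $B$. Then $R(M+B)$ is monotone for small $\lambda$, so $V_b$ is firmly nonexpansive by (5). But the quadratic function with gradient $M$ does not split along $B$.

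Next, let $M=N_C$ with $C$ the unit disc, $B=\operatorname{diag}(1,0)$ and $\lambda=1$, so that $I-\lambda B$ is singular. Then $V_0$ is the projection onto a diameter, but the disc does not split along $B$.

We now turn to nonlinear $f$.

**Theorem 3.6.** *Let $f:H\to H$ be $\alpha$-ism and $0<\lambda<\alpha$. Put $T=I-\lambda f$ and $V=P_CT$. The following are equivalent.*

*(a) $V$ is monotone.*

*(b) $V(x+n)=Vx$ for all $x\in H$ and $n\in N_C(Vx)$.*

*(c) $V=(T^{-1}+N_C)^{-1}$.*

*(d) $V$ is firmly nonexpansive.*

*If these hold and $f$ is a gradient, then $V$ is a proximity operator.*

*Proof.* The mapping $\lambda f$ is a firmly nonexpansive strict contraction. So $T$ is a firmly nonexpansive bijection with Lipschitz inverse, and $D=T^{-1}-I$ is monotone and Lipschitz. By Lemma 2.2(ii), $D+N_C$ is maximal monotone. Its resolvent is $(T^{-1}+N_C)^{-1}$, so (c)⇒(d)⇒(a).

(a)⇒(b). For every $x'$ we have $Vx'\in C$, and hence $\langle Vx-Vx',x+n-x'\rangle\ge0$. By Lemma 2.2(i), $V(x+n)=Vx$.

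(b)⇒(c). Given $x$, let $p=(T^{-1}+N_C)^{-1}x$. Then $x=T^{-1}p+n$ with $n\in N_C(p)$. Since $V(T^{-1}p)=p$, condition (b) gives $Vx=p$.

Finally, if $f$ is a gradient, then $T=\nabla\psi$ with $\psi$ convex. Hence $D+N_C=\partial(\psi^*-\frac12\|\cdot\|^2+\iota_C)$. $\square$

In the setting of Yu [15], this says that for a convex $\theta$ with Lipschitz gradient, $P_C\circ\operatorname{prox}_\theta=\operatorname{prox}_{\theta+\iota_C}$ holds exactly when the left side is monotone.

Now let $C\subset\mathbb R^d$ have interior points and contain no line. Let $\mathcal N$ be the set of unit vectors $\nu$ such that $N_C(p)=\mathbb R_+\nu$ for some $p\in C$. By [13, Theorem 18.8], $C$ is the intersection of the corresponding tangent half-spaces, so $\mathcal N$ spans $\mathbb R^d$.

Choose a basis $\nu_1,\dots,\nu_d$ in $\mathcal N$. Join two indices $i\ne j$ if some $\nu\in\mathcal N$ has nonzero $i$th and $j$th coordinates in this basis. Let $W_1,\dots,W_q$ be the subspaces spanned by the connected components of this graph. Then
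$$\mathbb R^d=W_1\oplus\dots\oplus W_q,\qquad\mathcal N\subset W_1\cup\dots\cup W_q .$$
In any decomposition with these two properties, each summand is spanned by the $\nu_j$ that it contains, and joined indices belong to the same summand. So ours is the finest such decomposition and does not depend on the basis. For a box, $q=d$. For a ball or a simplex, $q=1$.

**Theorem 3.7.** *Let $C\subset\mathbb R^d$ be as above, let $f$ be $\alpha$-ism, and let $0<\lambda<\alpha$. Then $P_C(I-\lambda(f-b))$ is monotone, or equivalently firmly nonexpansive, for every $b$ if and only if*
$$f(w_1+\dots+w_q)=f(0)+f_1(w_1)+\dots+f_q(w_q),\qquad w_l\in W_l, \tag{7}$$
*where $f_l:W_l\to W_l$, and $f_l$ is a scalar multiple of the identity whenever $\dim W_l\ge2$.*

*Proof.* Put $T=I-\lambda f$, and suppose that all these mappings are monotone. Let $x\in\mathbb R^d$ and $N_C(p)=\mathbb R_+\nu$. Choose $b$ with $Tx+\lambda b=p$. By Theorem 3.6(b), $T(x+t\nu)-Tx\in\mathbb R_+\nu$ for $t\ge0$. As $x$ is arbitrary,
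$$f(x+t\nu)-f(x)\in\mathbb R\nu\qquad\forall x\in\mathbb R^d,\ t\in\mathbb R,\ \nu\in\mathcal N. \tag{8}$$

We use a parallelogram argument familiar from the theory of order isomorphisms [11]. For $i\ne j$, the vector
$$f(x+s\nu_i+t\nu_j)-f(x+s\nu_i)-f(x+t\nu_j)+f(x)$$
lies in $\mathbb R\nu_i\cap\mathbb R\nu_j=\{0\}$. Hence $f(\sum s_j\nu_j)=f(0)+\sum g_j(s_j)\nu_j$, with continuous real functions $g_j$ vanishing at $0$. If $\nu=\sum a_j\nu_j\in\mathcal N$ has $a_ia_j\neq0$ with $i\ne j$, then (8) gives
$$\frac{g_i(s+ta_i)-g_i(s)}{a_i}=\frac{g_j(s'+ta_j)-g_j(s')}{a_j}\qquad\forall s,s',t\in\mathbb R .$$
Both sides are therefore independent of $s$ and $s'$. So $g_i$ and $g_j$ are linear with the same slope, which proves (7).

Conversely, assume (7). Let $C_l$ be the intersection of the tangent half-spaces whose normals lie in $W_l$. By [13, Corollary 23.8.1], $N_C(p)=\sum_lN_{C_l}(p)$, and $N_{C_l}(p)\subset W_l$. Thus each $n\in N_C(p)$ has components $n_l\in N_C(p)\cap W_l$.

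By (7), $T(x+n_l)-Tx=\theta_ln_l$ for a scalar $\theta_l$. We may take $\theta_l\ge0$ because $T$ is monotone. Again by (7),
$$T(x+n)-Tx=\sum_l\theta_ln_l\in N_C(p).$$
Taking $p=P_C(Tx+\lambda b)$, we obtain condition (b) of Theorem 3.6 for $f-b$. $\square$

In particular, for a ball or a simplex in dimension $d\ge2$, only the mappings $f(x)=ax+f(0)$ qualify.

The choice $f=I-P_D$, $\lambda=\alpha=1$ lies outside Theorem 3.6. It gives alternating projections, for which we have the following result.

**Theorem 3.8.** *Let $C,D\subset H$ be nonempty, closed and convex. Then $P_CP_D$ is monotone if and only if it is the metric projection onto a closed convex set.*

*Proof.* Projections are monotone. Conversely, let $V=P_CP_D$ be monotone, and let $x,x'\in H$. Put $p=P_Dx$ and $n=x-p$. Since $V(p+tn)=Vx$ for $t\ge0$, we have
$$\langle Vx-Vx',\,p+tn-x'\rangle\ge0 .$$
Letting $t\to\infty$ gives $\langle n,Vx'-Vx\rangle\le0$. Also $\langle p-Vx,Vx'-Vx\rangle\le0$, because $Vx=P_Cp$ and $Vx'\in C$. Adding, we get $\langle x-Vx,Vx'-Vx\rangle\le0$ for all $x'$. Hence $Vx$ is the projection of $x$ onto the closed convex hull of $V(H)$. $\square$

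We finally measure how far $V$ can be from firm nonexpansivity. Call $C$ *smooth* if every $N_C(p)$, $p\in C$, is $\{0\}$ or a ray. The upper bound below uses a planar reduction in the spirit of [9].

**Theorem 3.9.** *Let $0\le\mu\le L$, $L>0$ and $0<\lambda<2/(L+\sqrt{\mu L})$. Put*
$$\kappa=\frac{2\,(1-\lambda\sqrt{\mu L})}{4-\lambda(\sqrt L+\sqrt\mu)^2}.$$

*(i) If $f-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz, then $J_\lambda^M(I-\lambda f)$ is $\kappa$-averaged for every maximal monotone $M$.*

*(ii) Let $\dim H\ge2$ and $f(x)=Bx-b$. Suppose that $B$ is self-adjoint, that $\mu$ and $L$ are the least and greatest points of its spectrum, and that $I-\lambda B$ is invertible. If $C$ is bounded and smooth, then $P_C(I-\lambda f)$ is $k$-averaged for no $k<\kappa$.*

*Proof.* Put $m=1-\frac\lambda2(L+\mu)$, $r=\frac\lambda2(L-\mu)$ and $\rho=\lambda\sqrt{\mu L}$. Then
$$0<m\le1-\rho,\qquad(1-m)^2-r^2=\rho^2,\qquad\frac{\kappa}{1-\kappa}=\frac{1-\rho}m .$$
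In particular $\kappa\ge\frac12$.

For a unit vector $h$ and $w\in H$, write $\sigma=1-\|w\|$ and $\tau=1-\langle w,h\rangle$. Expansion gives
$$2m\tau=\big(\|w-mh\|^2-r^2\big)+2(1-\rho)\sigma-(\sigma-\rho)^2. \tag{9}$$
Let $\mathcal B_w$ be the closed ball with diameter $[0,w]$. It lies in the ball with centre $(1-k)h$ and radius $k$ if and only if $\|w-2(1-k)h\|\le2k-\|w\|$. Squaring, we see that this is equivalent to
$$\|w\|\le2k\quad\text{and}\quad(1-k)\tau\le k\sigma. \tag{10}$$

(i) Put $T=I-\lambda f$ and $V=J_\lambda^MT$. For $x\ne x'$, let $h$, $w$ and $y$ be $x-x'$, $Tx-Tx'$ and $Vx-Vx'$, each divided by $\|x-x'\|$. Then $\|w-mh\|\le r$, and $y\in\mathcal B_w$ because $J_\lambda^M$ is firmly nonexpansive. We have $\|w\|\le m+r\le1\le2\kappa$, and (9) gives $m\tau\le(1-\rho)\sigma$. So (10) holds with $k=\kappa$, and $\|y-(1-\kappa)h\|\le\kappa$.

(ii) Suppose that $V=P_C(I-\lambda f)$ is $k$-averaged. Fix a unit vector $h$ and put $w=(I-\lambda B)h\ne0$. Let $y\ne w$ lie on the boundary of $\mathcal B_w$, and put $\nu=(w-y)/\|w-y\|$. Since $\langle y,w-y\rangle=0$, we have $P_{\mathbb R_+\nu}w=w-y$.

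The functional $\langle\nu,\cdot\rangle$ attains its maximum over $C$ at some $p$, and $N_C(p)=\mathbb R_+\nu$ by smoothness. Choose $x_0$ with $(I-\lambda f)x_0=p$. By Lemma 2.4,
$$\frac{V(x_0+th)-Vx_0}{t}=\frac{P_C(p+tw)-p}{t}\longrightarrow y\qquad(t\downarrow0).$$
Hence $\|y-(1-k)h\|\le k$. The closed convex hull of these points $y$ is $\mathcal B_w$, so (10) holds for every unit $h$.

If $\mu<L$, take $h=\sqrt a\,e_1+\sqrt{1-a}\,e_2$ with $a\in[0,1]$. Here $e_1,e_2$ are unit vectors in the spectral subspaces of small disjoint intervals around $L$ and $\mu$. As the intervals shrink,
$$\|w-mh\|\to r,\qquad\|w\|^2\to a(1-\lambda L)^2+(1-a)(1-\lambda\mu)^2 .$$
If $\mu=L$, these limits are attained by every unit $h$. Thus (9) and (10) give
$$(1-k)\big(2(1-\rho)\sigma-(\sigma-\rho)^2\big)\le2mk\sigma\qquad\text{for }\ \lambda\mu\le\sigma\le\min\{\lambda L,\,2-\lambda L\}.$$
This interval contains $\rho$. If $\mu>0$, take $\sigma=\rho$. If $\mu=0$, divide by $\sigma$ and let $\sigma\downarrow0$. In both cases $(1-k)(1-\rho)\le mk$, that is, $k\ge\kappa$. $\square$

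For $\mu=0$, the hypothesis of (i) says that $f$ is $\frac1L$-ism, and $\kappa$ is the Ogura–Yamada constant. Combining Theorems 3.3(i) and 3.9, we obtain the sharp form of (2) for smooth sets.

**Corollary 3.10.** *Under the hypotheses of Theorem 3.9(ii), the largest $c$ for which (2) holds for every $b$ is*
$$c=\frac{2-\lambda(L+\mu)}{2-2\lambda\sqrt{\mu L}} .$$
*It does not depend on $C$, and it equals $1$ only when $B$ is a multiple of the identity.*

## 4. Application to split convex minimization problems

In the split convex minimization problems of [8, Section 4], the function $g+\varphi$ is minimized by means of the step $J_\lambda^{\partial\varphi}(I-\lambda\nabla g)$. Here $g$ is convex and smooth, and $\varphi$ is proper, convex and lower semicontinuous. We first consider the least squares function $g(x)=\frac12\|Ax-y\|^2$, with $A$ bounded and linear, so that $B=A^*A$ and $b=A^*y$.

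**Theorem 4.1.** *Let $0<\lambda\|A\|^2<1$ and $V=J_\lambda^{\partial\varphi}(I-\lambda\nabla g)$. In each case below, $V$ is firmly nonexpansive if the stated condition holds, and is not even monotone otherwise.*

*(i) $\varphi$ is a positive multiple of $\|\cdot\|_1$ on $\mathbb R^d$ or $\ell^2$: the operator $A^*A$ is diagonal.*

*(ii) $\varphi=\iota_C$, where $C$ is the nonnegative cone of $L^2$ of a $\sigma$-finite measure space: $A^*A$ is a multiplication operator.*

*(iii) $\varphi$ is the indicator of a ball of positive radius, the indicator of the positive semidefinite cone in the space of symmetric matrices, or a positive multiple of the nuclear norm on a space of matrices: $A^*A$ is a multiple of the identity.*

*Proof.* Let $K=C$ when $\varphi=\iota_C$, and $K=\partial\varphi(0)$ when $\varphi$ is sublinear. Then $\varphi$ splits along $E$ if and only if $K$ does. By Theorem 3.4, we must decide when $K$ splits along $A^*A$. The stated conditions are clearly sufficient.

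Suppose that $K$ splits along $E$. For $p,p'\in K$ we have $Ep'+E'p\in K$, and so $EN_K(p)\subset N_K(p)$. In particular, if $N_K(p)=\mathbb R_+\nu$, then $E\nu\in\{0,\nu\}$.

(i) Every coordinate vector is such a $\nu$. Hence every spectral projection of $A^*A$ is diagonal.

(ii) Given a measurable set $\Delta$, choose $p\in C$ vanishing exactly on $\Delta$. Then $N_C(p)$ spans $L^2(\Delta)$, so $E$ commutes with multiplication by $1_\Delta$. The same is then true of $A^*A$, which is therefore a multiplication operator.

(iii) We may assume that $\dim H\ge2$. In the three cases, the vectors $\nu$ include, respectively, all unit vectors, all matrices $-vv^{\mathsf T}$, and all matrices $uv^{\mathsf T}$, where $u$ and $v$ are unit vectors. Each of these families is connected and spans $H$. Hence $E=0$ or $E=I$. $\square$

Next, we allow a nonquadratic $g$ and perturb it by linear terms.

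**Theorem 4.2.** *Let $g:H\to\mathbb R$ be convex and of class $C^2$, let $\nabla g$ be $\frac1\alpha$-Lipschitz, and let $0<\lambda<\alpha$. Suppose that $J_\lambda^{\partial\varphi}(I-\lambda(\nabla g-b))$ is monotone for every $b$. Then every nonempty set $\partial\varphi(x)$ splits along every Hessian $\nabla^2g(w)$.*

*For $\varphi=\|\cdot\|_1$ on $\mathbb R^d$, these mappings are firmly nonexpansive for every $b$ if and only if $g$ is a sum of functions of the separate coordinates.*

*Proof.* The mapping $T=I-\lambda\nabla g$ is a $C^1$ diffeomorphism. Let $K=\partial\varphi(x)$, $p,p'\in K$, $n\in N_K(p)$ and $w\in H$. Choose $b$ with $x+\lambda p-\lambda b=Tw$. Apply (4) to $T+\lambda b$, with $p+s(p'-p)$ in place of $p'$, where $0<s\le1$. This gives
$$\langle w-T^{-1}(Tw+s\lambda(p'-p)),\,n\rangle\ge0 .$$
Dividing by $s$ and letting $s\downarrow0$, we obtain $(I-\lambda\nabla^2g(w))^{-1}n\in N_K(p)$. Proposition 3.1 proves the first assertion.

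For $\varphi=\|\cdot\|_1$ and $x=0$, it follows as in Theorem 4.1(i) that all Hessians of $g$ are diagonal. So $g$ is a sum of functions of the separate coordinates. Conversely, for such a $g$ the mapping acts on each coordinate as a nondecreasing nonexpansive function, and is therefore firmly nonexpansive. $\square$

## References

[1] H. H. Bauschke, T. Bendit, W. M. Moursi, How averaged is the composition of two linear projections?, Numerical Functional Analysis and Optimization 44 (2023), 1652–1668.

[2] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] E. Behrends, M-Structure and the Banach–Stone Theorem, Lecture Notes in Mathematics 736, Springer, 1979.

[4] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002), 441–453.

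[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numerical Algorithms 8 (1994), 221–239.

[7] P. L. Combettes, Monotone operator theory in convex optimization, Mathematical Programming 170 (2018), 177–206.

[8] J. N. Ezeora, C. Izuchukwu, Iterative approximation of solution of split variational inclusion problem, Filomat 32 (2018), 2921–2932.

[9] X. Huang, E. K. Ryu, W. Yin, Tight coefficients of averaged operators via scaled relative graph, Journal of Mathematical Analysis and Applications 490 (2020), 124211.

[10] A. Moudafi, Split monotone variational inclusions, Journal of Optimization Theory and Applications 150 (2011), 275–283.

[11] W. Noll, J. J. Schäffer, Order-isomorphisms in affine spaces, Annali di Matematica Pura ed Applicata 117 (1978), 243–262.

[12] N. Ogura, I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, Numerical Functional Analysis and Optimization 23 (2002), 113–137.

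[13] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[14] R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings, Pacific Journal of Mathematics 33 (1970), 209–216.

[15] Y.-L. Yu, On decomposing the proximal map, Advances in Neural Information Processing Systems 26 (2013).

[16] E. H. Zarantonello, The product of commuting conical projections is a projection, Proceedings of the American Mathematical Society 38 (1973), 591–594.
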